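# Detection and screening: non-asymptotic minimax and simultaneous rates of testing over solid orthosymmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a Gaussian sequence with mean $f$ and known variance $\sigma^2$. The signal belongs to a *solid* set $\mathcal F$, that is, one that is stable under shrinking coordinates and changing their signs. Let $w_D^2$ be the minimax energy missed by a data-driven choice of $D$ coordinates on average. For error probabilities $\alpha+\delta\le1/2$ and $L=\ln(\mathrm e/\alpha)$, we prove that the squared minimax rate of testing $f=0$ over $\mathcal F$ is
$$(L\sigma^2\wedge w_0^2)+\inf_{D\ge0}\big(\sqrt{LD}\,\sigma^2+w_D^2\big),$$
up to constants depending only on $\delta$. Over solid sets, therefore, whatever can be detected can be located, and screening followed by a $\chi^2$ test is rate-optimal. We deduce the rate for detecting $k$ non-zero blocks among $n$, each lying in an arbitrary solid set. Finally, we characterize up to constants the rates (not smaller than $\sigma$) that a single test can attain over an arbitrary family of solid sets.

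*Keywords:* adaptive testing; minimax separation rate; orthosymmetric set; screening; signal detection

## 1. Introduction

Let $I$ be finite or countable, and suppose that we observe
$$Y_i=f_i+\sigma\varepsilon_i,\qquad i\in I,$$
where $f\in\ell_2(I)$ is unknown, $\sigma>0$ is known and the $\varepsilon_i$ are independent standard Gaussian variables. The law of $Y$ is written $P_f$. For $\mathcal F\subset\ell_2(I)$, the minimax rate of testing $\rho(\mathcal F,\alpha,\delta,\sigma)$ is the infimum of the numbers $\rho$ for which some level-$\alpha$ test of $f=0$ has power at least $1-\delta$ at every $f\in\mathcal F$ with $\|f\|\ge\rho$.

For an ellipsoid with semi-axes $Ra_D$, Baraud (2002) showed that the squared rate is of order
$$\sup_D\big[\sqrt D\sigma^2\wedge R^2a_D^2\big]. \tag{1}$$
This balances the cost of a $\chi^2$ test on $D$ coordinates against the energy outside them. For $\ell_p$-bodies with $p<2$ he obtained a lower bound of the same shape, whose second term depends on $\sigma$, and he suggested reading this term as a bias. He also showed that testing against several *mutually orthogonal* alternatives forces one to share the level among them.

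We show that these are instances of general facts. Call a non-empty set $\mathcal F$ *solid* (or solid orthosymmetric) if
$$f\in\mathcal F\ \text{ and }\ |g_i|\le|f_i|\ \text{ for all } i\quad\Longrightarrow\quad g\in\mathcal F .$$
Ellipsoids, $\ell_p$-bodies, Besov bodies, all convex orthosymmetric sets and all unions of coordinate subspaces are solid. We prove that (1) holds for every solid set, provided that the $D$ coordinates are chosen from the data. We also prove that, for solid alternatives whose rates are of different orders, sharing the level is unavoidable without any orthogonality.

Rates of testing have mostly been obtained class by class; see Ingster and Suslina (2003), Collier *et al.* (2017) for sparse vectors, and Kotekal and Gao (2023) for sparse arrays of ellipsoids. For quadratically convex orthosymmetric sets, the setting of Donoho *et al.* (1990), formula (1) holds with the Kolmogorov widths (Li and Neykov 2023). Without quadratic convexity this description breaks down. Jia and Polyanskiy (2025) discuss the failure and prove, for convex orthosymmetric sets, a one-sided comparison with estimation up to a logarithm.

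For arbitrary sets, Abdalla *et al.* (2026) introduced a second-moment functional, and Zheng and Wang (2027) showed that the second-moment lower bound, optimized over priors, is sharp up to constants. That sharpness is thus not new. What we add is that the optimized bound is equivalent to a selection problem with a coordinatewise loss. This gives optimal tests a common form, and it turns any test into a procedure that locates the signal. Our selection rule comes from the minimax theorem, and we make no claim about computing it.

Section 2 contains the formula for the rate, and Section 3 applies it to block sparsity. Section 4 deals with simultaneous rates. The two long proofs are in Sections 5 and 6.

Throughout, $\alpha,\delta>0$ and $\alpha+\delta\le1/2$. The letters $c,C$ stand for positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. For $m\subset I$, the vector $f_m$ equals $f$ on $m$ and $0$ elsewhere. Procedures may be randomized. This is immaterial for tests, since rejecting when the conditional probability of rejection exceeds $1/2$ at most doubles both errors. **In all proofs we take $\sigma=1$.**

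## 2. Minimax rate of testing over a solid set

### 2.1. Screening widths

A *screening rule* is a subset $\hat m$ of $I$ chosen from the data. For real $D\ge0$, put
$$w_D^2(\mathcal F)=\inf\Big\{\sup_{f\in\mathcal F}\mathrm E_f\|f-f_{\hat m}\|^2\ :\ \sup_{f\in\mathcal F}\mathrm E_f|\hat m|\le D\Big\}.$$
In particular $w_0=\sup_{\mathcal F}\|f\|$. For $L>0$ let
$$\Delta_L(\mathcal F)=(L\sigma^2\wedge w_0^2)+\inf_{D\ge0}\big(\sqrt{LD}\,\sigma^2+w_D^2\big).$$
The infimum is within a factor 2 of $\sup_D[\sqrt{LD}\,\sigma^2\wedge w_D^2]$, and $\Delta_{AL}\le A\Delta_L$ for $A\ge1$.

**Theorem 1.** *Let $\mathcal F$ be solid and $L=\ln(\mathrm e/\alpha)$. Then*
$$c\,\Delta_L(\mathcal F)\le\rho^2(\mathcal F,\alpha,\delta,\sigma)\le\frac C\delta\,\Delta_L(\mathcal F).$$

The substance is the first inequality. If testing is possible at distance $\rho$, then one can select on average at most $C\rho^4/(L\sigma^4)$ coordinates and miss an average energy of at most $C\rho^2$. This holds for every $f\in\mathcal F$, however large.

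### 2.2. Lower bounds

By a *prior* we mean a random vector $g$ that takes finitely many values, each with finite support. With $g'$ an independent copy of $g$, let
$$\Psi_g(x)=\mathrm E\prod_i\cosh(xg_ig_i'/\sigma^2),\qquad x\ge0.$$
If the coordinates of $g$ receive independent random signs, the likelihood ratio of the resulting mixture has second moment $\Psi_g(1)$ under $P_0$. Define
$$\Gamma_L(\mathcal F)=\sup\big\{\mathrm E\|g\|^2:\ g\text{ a prior with values in }\mathcal F,\ \ln\Psi_g(1)\le L\big\}.$$
Point masses show that $\Gamma_L\ge L\sigma^2\wedge w_0^2$ when $\mathcal F$ is solid.

**Proposition 1.** *Let $\mathcal F$ be solid and let $g$ be a prior on $\mathcal F$.*

(a) *For $s\in[0,1]$, $\ln\Psi_g(sx)\le s\ln\Psi_g(x)$. If $\ln\Psi_g(x)\le AL$ with $0<x\le1\le A$, then $\mathrm E\|g\|^2\le(A/x)\Gamma_L$. In particular $\Gamma_{AL}\le A\Gamma_L$.*

(b) *If $\mathrm E\|g\|^2\ge2q>0$, there is a prior $\tilde g$ on $\mathcal F$ with $\|\tilde g\|^2\equiv q$ and $\Psi_{\tilde g}(1)\le\Psi_g(1)$.*

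(c) *Let $L=\ln(\mathrm e/\alpha)$. If a level-$\alpha$ test has power at least $1-\delta$ at all sign changes of all values of $g$, then $\ln\Psi_g(1)\ge L/8$. Consequently $\Gamma_L\le18\rho^2(\mathcal F,\alpha,\delta,\sigma)$.*

*Proof.* (a) Use $\cosh(sy)\le\cosh^s(y)$, Jensen's inequality and $\Psi_{\sqrt s g}(1)=\Psi_g(s)$.

(b) Let $z=\mathrm E[\|g\|^2\mathbf 1\{\|g\|^2\ge q\}]\ge q$. Reweight the law of $g$ by $\|g\|^2\mathbf 1\{\|g\|^2\ge q\}/z$ and put $\tilde g=\sqrt q\,g/\|g\|$. The function $x\mapsto\prod_i\cosh(xg_ig_i')-1$ is a series in $x^2$ with non-negative coefficients and no constant term. Evaluating it at $x=q/(\|g\|\|g'\|)\le1$ gives $\Psi_{\tilde g}(1)-1\le(q/z)^2(\Psi_g(1)-1)$.

(c) By Cauchy–Schwarz, $1/2\le1-\delta-\alpha\le[\alpha(\Psi_g(1)-1)]^{1/2}$. Hence $\ln\Psi_g(1)\ge\frac14\ln(1+1/\alpha)\ge L/8$. By (b), $\Gamma_{L/9}\le2\rho^2$, and (a) completes the proof. □

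The following converse, proved in Section 5, is the core of the paper.

**Theorem 2.** *For every solid $\mathcal F$ and every $L>0$, $\Delta_L(\mathcal F)\le C\,\Gamma_L(\mathcal F)$.*

Together with Proposition 1(c), it gives the first inequality of Theorem 1.

### 2.3. Upper bounds

Let $\zeta$ be an auxiliary standard Gaussian sequence. The samples $Y^\pm=(Y\pm\sigma\zeta)/\sqrt2$ are independent, with law $P_{f/\sqrt2}$.

The first term of $\Delta_L$ is positive unless $\mathcal F=\{0\}$. Hence there are always a number $D$ and a rule $\hat m$ such that, for all $f\in\mathcal F$,
$$\mathrm E_f|\hat m|\le D,\qquad\sqrt{LD}\,\sigma^2+\mathrm E_f\|f-f_{\hat m}\|^2\le\Delta_L. \tag{2}$$
We screen with one sample and test with the other, a familiar device (see Wasserman and Roeder 2009).

**Proposition 2.** *Let $\mathcal F$ be solid and $L\ge1$. There is a test $\phi$ such that $P_0[\phi=1]\le\mathrm e^{-L}$ and $\|f\|^2P_f[\phi=0]\le C\Delta_L$ for all $f\in\mathcal F$.*

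*Proof.* If $w_0^2\le L$, take $\phi=0$. Otherwise compute $\hat m$ from $Y^+$ by the rule (2), and reject when
$$T=\sum_{i\in\hat m}\big((Y_i^-)^2-1\big)>2\sqrt{L|\hat m|}+2L .$$
The level follows from the inequality of Laurent and Massart (2000),
$$P\big[\chi^2(d)-d>2\sqrt{dx}+2x\big]\le\mathrm e^{-x}. \tag{3}$$
Write $Y^-=h+\xi$ with $h=f/\sqrt2$. On acceptance,
$$\|h\|^2\le\|h-h_{\hat m}\|^2+2\sqrt{L|\hat m|}+2L+\Big|\sum_{i\in\hat m}(\xi_i^2-1)\Big|+2|\langle h_{\hat m},\xi\rangle| .$$
The last term is at most $\|h\|^2/2+2G^2$, with $G$ standard Gaussian. Taking expectations,
$$\tfrac12\|h\|^2P_f[\phi=0]\le2\Delta_L+2L+\sqrt{2D}+2\le C\Delta_L.\qquad\square$$

This completes the proof of Theorem 1.

**Corollary 1.** *For every solid $\mathcal F$ and every $L>0$, $\Gamma_L(\mathcal F)\asymp\Delta_L(\mathcal F)$.*

*Proof.* It remains to bound $\Gamma_L$ from above. For $L\ge1$, use Propositions 1(c) and 2 with $\alpha=\mathrm e^{-L-1}$ and $\delta=1/4$.

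For $L<1$, build $T$ from the rule (2) as above. Then $\mathrm E_0T=0$, $\mathrm E_0T^2\le2D$ and $\mathrm E_fT\ge\|f\|^2/2-\Delta_L$. If $\ln\Psi_g(1)\le L$, Cauchy–Schwarz gives $\mathrm E\|g\|^2/2-\Delta_L\le[2D(\mathrm e^L-1)]^{1/2}\le2\Delta_L$. □

### 2.4. Comments

For an ellipsoid and an integer $D\ge1$ with $2D\in I$, we have $R^2a_{2D}^2/2\le w_D^2\le R^2a_D^2$. For the upper bound, select the first $D$ coordinates. For the lower bound, consider a signal whose first $2D$ coordinates are equal. Theorem 1 thus extends (1).

Baraud (2002, Section 3.2) points out that replacing $\sqrt D$ by $D$ in (1) gives the rate of estimation. This too holds for all solid sets:
$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|^2\asymp\inf_D\,(D\sigma^2+w_D^2).$$
For the upper bound, screen with $Y^+$ and take $\hat f=\sqrt2\,Y^-_{\hat m}$. Conversely, given $\hat f$, let $\hat m=\{i:|\hat f_i|>1\}$. Then
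$$|\hat m|+\|f-f_{\hat m}\|^2\le6\|\hat f-f\|^2+4\sum_i(f_i^2\wedge1).$$
The last sum is at most $C$ times the minimax risk, by Assouad's lemma on the hyperrectangle with half-sides $|f_i|\wedge1$.

Solidity cannot be replaced by invariance under sign changes and scalings. For the cone $\{f\in\mathbb R^N:|f_1|\ge\|f\|/2\}$ and fixed error probabilities, the rate of testing is of order $\sigma$. Yet $w_D=\infty$ for $D<N$, so that $\Delta_1\ge\sqrt N\sigma^2$.

## 3. Detecting non-zero blocks

For $1\le k\le n$, let $\mathcal F^{(k,n)}$ be the set of arrays $(f^1,\dots,f^n)\in\mathcal F^n$ with at most $k$ non-zero blocks. It is solid when $\mathcal F$ is.

**Theorem 3.** *For every solid $\mathcal F$ and every $L>0$,*
$$\Delta_L(\mathcal F^{(k,n)})\asymp k\,\Delta_\ell(\mathcal F),\qquad\text{where }\ \ell=\ln\Big(1+\frac{nL}{k^2}\Big)\vee\frac Lk .$$

By Theorem 1, this determines the rate of testing over $\mathcal F^{(k,n)}$ at every level from the widths of a single block. Since it holds for all $L$, it can be iterated to treat hierarchical sparsity.

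For $\mathcal F=\mathbb R$ the squared rate is $k(\ell+\sqrt\ell)\sigma^2$. At a fixed level, this is the rate conjectured by Baraud (2002) and established by Collier *et al.* (2017). For ellipsoids and a fixed level we recover the rate of Kotekal and Gao (2023).

*Proof.* *Lower bound.* Let $g$ be a prior on $\mathcal F$ with $\ln\Psi_g(1)\le\ell$. If $\ell=L/k$, put independent copies of $g$ in $k$ fixed blocks; the second moment is at most $\mathrm e^L$. Otherwise form $k$ groups of $n'=\lfloor n/k\rfloor\ge n/(2k)$ blocks and, independently in each group, put a copy of $g$ in a uniformly chosen block. The second moment is
$$\big(1+(\Psi_g(1)-1)/n'\big)^k\le(1+2L/k)^k\le\mathrm e^{2L}.$$
Hence $\Gamma_{2L}(\mathcal F^{(k,n)})\ge k\Gamma_\ell(\mathcal F)$, and Corollary 1 applies.

*Upper bound.* The first term of $\Delta_L(\mathcal F^{(k,n)})$ is at most $k(\ell\wedge w_0^2(\mathcal F))$. Take $D$ and $\hat m$ as in (2), for $\mathcal F$ and $\ell$.

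If $\ell\le1$, apply $\hat m$ to every block. The expected size is at most $nD$, and $LnD\le2k^2\ell D$. The energy missed is at most $k\Delta_\ell(\mathcal F)$.

If $\ell>1$, apply $\hat m$ to each block of $Y^+$. Keep the selection only if the test of Proposition 2, at level $\mathrm e^{-\ell}$, rejects on the same block of $Y^-$. The expected size is at most $D'=(k+n\mathrm e^{-\ell})D$, and $LD'\le k^2(L/k+1)D\le2k^2\ell D$. By (2) and Proposition 2, the energy missed in a non-zero block is at most $C\Delta_\ell(\mathcal F)$. □

## 4. Simultaneous rates of testing

### 4.1. A necessary and sufficient condition

Let $(\mathcal F_j)_{j\in\mathcal J}$ be any family of solid sets, and let $r_j\ge\sigma$ be target rates. We call these rates *attainable* if a single level-$\alpha$ test has power at least $1-\delta$ at every $f\in\mathcal F_j$ with $\|f\|\ge r_j$, for every $j$. Group the sets according to the order of their rates:
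$$\mathcal G_k=\{0\}\cup\bigcup\big\{\mathcal F_j:\ 2^{k-1}\sigma^2<r_j^2\le2^k\sigma^2\big\},\qquad k\ge0 .$$

**Condition K($A$).** *There are numbers $\alpha_k>0$ with $\sum_k\alpha_k\le\alpha$ such that*
$$\Delta_{\ln(\mathrm e/\alpha_k)}(\mathcal G_k)\le A\,2^k\sigma^2\qquad\text{for all }k .$$

**Theorem 4.** *If the rates $r_j\ge\sigma$ are attainable, then K($C$) holds for an absolute constant $C$. Conversely, if K($A$) holds with $A\ge1$, then the rates $C\sqrt{A/\delta}\;r_j$ are attainable.*

For the converse, take the supremum of the tests given by Proposition 2. The direct part is proved in Section 6.

Thus a Bonferroni correction across scales is always optimal up to constants. Proposition 9 of Baraud (2002) gives such a necessary condition for sparse alternatives carried by disjoint sets of coordinates. Here the sets may overlap in any way.

### 4.2. Nested families

**Corollary 2.** *Let $(\mathcal F_j)$ be solid sets that are totally ordered by inclusion, with $\rho_j=\rho(\mathcal F_j,\alpha,\delta,\sigma)\in[\sigma,\infty[$. Then the rates given by*
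$$r_j^2=C(\alpha,\delta)\,\rho_j^2\sqrt{\ln\ln(16\rho_j^2/\sigma^2)}$$
*are attainable.*

*Proof.* Form the $\mathcal G_k$ from the rates $\rho_j$. A prior on $\mathcal G_k$ has finitely many values, so it is carried by a single $\mathcal F_j$. Proposition 1(c) and Theorem 2 then give $\Delta_1(\mathcal G_k)\le C2^k$. For $L\ge1$ we have $\Delta_L\le L+\sqrt L\,\Delta_1$. Apply Proposition 2 at the levels $\alpha/(k+2)^2$ and take the supremum of the tests. □

The iterated-logarithm loss found by Spokoiny (1996) for Besov bodies is therefore the worst that a nested family of solid sets can require. It does occur for nested linear spaces (Baraud 2002, Corollary 3).

## 5. Proof of Theorem 2

Suppose that the data do not reveal where the energy of a random signal lies. An adversary who reads the coordinates in turn can then erase the few that would be conspicuous, and keep a fixed fraction of the energy (Section 5.2). The erasures depend on the noise, so they do not define a prior. A decoupling inequality repairs this (Section 5.1). Finally, we decrease the noise continuously and show that the posterior must concentrate on few coordinates (Section 5.3).

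### 5.1. A decoupling inequality

Let $\mathsf T$ be the Ornstein–Uhlenbeck operator $\mathsf TH(y)=\mathrm E H(y/2+\sqrt3\,\xi/2)$, with $\xi$ standard Gaussian. The reverse hypercontractive inequality of Borell (1982), with exponents $1/2$ and $-1$, states that $(\mathrm E_0[1/\mathsf TH])^{-1}\ge(\mathrm E_0\sqrt H)^2$ for $H>0$. If $\mathrm E_0H=1$, Hölder's inequality gives $1\le(\mathrm E_0\sqrt H)^2\,\mathrm E_0H^2$, and so
$$\mathrm E_0[1/\mathsf TH]\le\mathrm E_0H^2 . \tag{4}$$
Reverse inequalities of this kind are also used for testing by Nagda and Wein (2026) and by Zheng and Wang (2027). The point of the next lemma is that $S$ may depend on $Z$ in any way.

**Lemma 1.** *Let $z_0,\gamma\in\,]0,1]$. Let $h$ be a prior in $\mathbb R^N$, $X$ a random vector with density $\Lambda$ with respect to $P_0$, $Z$ a random vector and $S$ a random set of coordinates. Assume that:*

- *given $h$, the $Z_i$ are independent, each distributed as the modulus of a standard Gaussian variable;*
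- *$|X_i|\ge Z_i$ for all $i$;*
- *for $i\in S$, $Z_i\ge z_0$ and $|X_i|\ge Z_i+\gamma(h_i^2\wedge|h_i|)$.*

*Let $S'$ be a conditionally independent copy of $S$ given $h$, and let $g=h_{S\cap S'}$. Then $\Psi_g(c_0)\le\mathrm E_0\Lambda^2$, where $c_0\in\,]0,1]$ depends only on $z_0$ and $\gamma$.*

*Proof.* Assume first that either $|h_i|\le1$ on $S$ always, or $|h_i|>1$ on $S$ always. Put $b=\gamma\tanh z_0$ and $r=b/16$, and write $\Psi=\Psi_g$.

For every value $w$ of $g$ and every $i$,
$$\cosh(rw_iX_i)\ge\cosh(rw_iZ_i)\cosh\big(brw_i(h_S)_i\big). \tag{5}$$
This is clear if $i\notin S$. If $i\in S$ and $|h_i|>1$, it follows from $\cosh(y+y')\ge\cosh y\cosh y'$ for $y,y'\ge0$. If $i\in S$ and $|h_i|\le1$, then $u=r|w_i|\le1$, and
$$\frac{\cosh(uX_i)}{\cosh(uZ_i)}\ge1+\tanh(uZ_i)\sinh(u\gamma h_i^2)\ge1+bu^2h_i^2\ge\cosh(buh_i).$$

For a multi-index $\beta$ let $\mu_\beta=\mathrm E g^{2\beta}$, so that
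$$\Psi(x)=\sum_\beta x^{2|\beta|}\mu_\beta^2/(2\beta)!.$$
We keep only the indices with $\mu_\beta>0$ and define
$$H_\beta^r(y)=\mu_\beta^{-1}\,\mathrm E\Big[g^{2\beta}\prod_i\cosh(rg_iy_i)\,\mathrm e^{-r^2g_i^2/2}\Big],\qquad N_\beta=\mathrm E_0\big[(H_\beta^{2r})^2\big].$$
These functions are even in each variable, have mean one, and satisfy $\mathsf TH_\beta^{2r}=H_\beta^r$. By Cauchy–Schwarz and (4),
$$\mathrm E\big[\mathbf 1\{\operatorname{supp}\beta\subset S\}H^r_\beta(Z)\,\big|\,h\big]\ge P[\operatorname{supp}\beta\subset S\,|\,h]^2/N_\beta .$$
The squared probability equals $P[\operatorname{supp}\beta\subset S\cap S'\,|\,h]$. Multiplying by $h^{2\beta}$ and averaging, we get
$$\mathrm E\big[(h_S)^{2\beta}H_\beta^r(Z)\big]\ge\mu_\beta/N_\beta.$$
Now insert (5) in $H_0^r(X)$ and expand the product of the second factors in series. Since $\mathrm EH_0^r(X)=\mathrm E_0[\Lambda H_0^r]$, we obtain
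$$\sum_\beta\frac{(br)^{2|\beta|}\mu_\beta^2}{(2\beta)!\,N_\beta}\le\mathrm EH_0^r(X)\le\big(\mathrm E_0\Lambda^2\cdot\Psi(r^2)\big)^{1/2}. \tag{6}$$

On the other hand, $\mu_\beta^2N_\beta=\mathrm E[g^{2\beta}g'^{\,2\beta}\prod_i\cosh(4r^2g_ig_i')]$, whence
$$\sum_\beta\frac{(4r^2)^{2|\beta|}\mu_\beta^2N_\beta}{(2\beta)!}=\mathrm E\prod_i\cosh^2(4r^2g_ig_i')\le\Psi(8r^2). \tag{7}$$
Since $br\cdot4r^2=(8r^2)^2$, Cauchy–Schwarz shows that the product of the sums in (6) and (7) is at least $\Psi(8r^2)^2$. Therefore
$$\Psi(8r^2)^2\le(\mathrm E_0\Lambda^2)^{1/2}\,\Psi(8r^2)^{3/2}.$$
As $\Psi$ is finite, $\Psi(8r^2)\le\mathrm E_0\Lambda^2$.

In general, split $g=g^{(1)}+g^{(2)}$ according to whether $|h_i|\le1$ or not. The bound just proved applies to both parts. By Cauchy–Schwarz in the series expansion,
$$\mathrm E\prod_i\cosh\big(8r^2g_i^{(a)}g_i'^{\,(a')}\big)\le\mathrm E_0\Lambda^2\qquad\text{for }a,a'\in\{1,2\}.$$
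The product defining $\Psi_g$ splits into four factors of this type. Hölder's inequality and $\cosh^4y\le\cosh4y$ give the result with $c_0=2r^2$. □

### 5.2. Hiding a diffuse signal

Let $h$ be a prior in $\mathbb R^N$ with $q=\mathrm E\|h\|^2>0$. Let $U=h+\xi$ and $U'=h+\xi'$ be two observations with independent standard noises, and put $v_i^h=\mathrm E[h_i^2\,|\,U,U']$. For $\lambda\in\,]0,1]$, we call $h$ *$\lambda$-diffuse* if
$$\mathrm E\Big[\Big(\sum_i (v_i^h\wedge\lambda)\Big)\wedge4q\Big]\ge\frac q4. \tag{8}$$

**Lemma 2.** *With every $\lambda$-diffuse prior $h$ one can associate $X,Z,S$ that satisfy the assumptions of Lemma 1, with absolute $z_0$ and $\gamma$, and have the following properties.*

(a) *If $\Lambda$ and $\Lambda'$ are the densities associated with $(h,\lambda,q)$ and $(h',\lambda',q')$, then*
$$\ln\mathrm E_0[\Lambda\Lambda']\le C(\lambda q)^{1/4}(\lambda'q')^{3/4}(q/q')^{1/2}.$$

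(b) *The prior $g=h_{S\cap S'}$ satisfies $\mathrm E\|g\|^2\ge q/64$ and $\ln\Psi_g(c_0)\le C\lambda q$.*

(c) *If $\mathrm Eh_i^2\ge\lambda$, then $|g_i|\le C$.*

*Proof.* *Construction.* Let $K=160$. We define $X_1,X_2,\dots$ in turn. Put
$$m_i=\mathrm E[h_i^2\,|\,X_1,\dots,X_{i-1}]+\mathrm Eh_i^2 .$$
Call $i$ *active* if $0<m_i\le K\lambda$ and $m_1+\dots+m_i\le Kq$. When $0<m_i\le K\lambda$, put $t_i^2=K+8\ln(K\lambda/m_i)$. Let $a_i=1$ if $i$ is active and $|U_i|\le t_i$, and let $a_i=0$ otherwise. With fresh random signs $\eta_i$ and standard Gaussian variables $\zeta_i$, set
$$X_i=\eta_i\Big(\frac{a_i}8U_i'+\sqrt{1-\frac{a_i}{64}}\,\zeta_i\Big),\qquad\theta_i=\frac{a_i|h_i|}8 .$$
Given $h$, $\xi_i$ and all the variables with smaller indices, $|X_i|$ is distributed as $|\theta_i+G|$, with $G$ standard Gaussian.

For $\theta\ge0$, define $\psi_\theta$ by $P[|\theta+G|\le\psi_\theta(z)]=P[|G|\le z]$, and put $Z_i=\psi_{\theta_i}^{-1}(|X_i|)$. Given $h$, the $Z_i$ are independent and distributed as $|G|$. Implicit differentiation gives $\partial_\theta\psi_\theta=\tanh(\theta\psi_\theta)$. Hence $\psi_\theta(z)\ge z$ and $\partial_\theta\psi_\theta(z)\ge(\theta\wedge1)\tanh z$, so that
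$$\psi_\theta(z)\ge z+\tfrac12(\theta^2\wedge\theta)\tanh z .$$
The assumptions of Lemma 1 therefore hold, with $z_0=1/K$ and $\gamma=\tanh(z_0)/128$, for
$$S=\{i:\ a_i=1,\ Z_i\ge1/K,\ |\xi_i|\le\sqrt K\}.$$

*Proof of (a).* Let $p_i$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to the standard Gaussian law, and let $\chi_i$ be the $L^2$ norm of $p_i-1$. If $i$ is not active, $\chi_i=0$.

If $i$ is active, then $\chi_i^2=\mathrm E\cosh(\theta\theta')-1$, where $\theta$ and $\theta'$ are independent draws from the conditional law of $\theta_i$. Since $\cosh(\theta\theta')-1\le\theta^2\theta'^2\mathrm e^{(\theta^2+\theta'^2)/2}$, we have $\chi_i\le\mathrm E[\theta^2\mathrm e^{\theta^2/2}]$. Moreover
$$P[|y+G|\le t]\le\mathrm e^{t^2/2}\,\mathrm E\,\mathrm e^{-(y+G)^2/2}\le\mathrm e^{t^2/2-y^2/4}.$$
A probability is at most its power $1/32$, so the same probability is at most $\mathrm e^{t^2/64-y^2/128}$. It follows that
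$$\chi_i\le m_i\mathrm e^{t_i^2/64}\le Cm_i^{3/4}\lambda^{1/4}.$$

Evaluate the two constructions at the same point of $\mathbb R^N$. On the coordinates that are active for both, $m_i'\le K\lambda'$, $\sum m_i\le Kq$ and $\sum m_i'\le Kq'$. Summing over these coordinates and using Hölder's inequality,
$$\sum\chi_i\chi_i'\le C\lambda^{1/4}\lambda'^{\,3/4}\sum m_i^{3/4}m_i'^{\,1/4}\le C\lambda^{1/4}\lambda'^{\,3/4}q^{3/4}q'^{\,1/4}.$$
Under $P_0$, the partial products of $p_ip_i'/(1+\chi_i\chi_i')$ form a supermartingale. This proves (a).

*Proof of (b).* When $\mathrm Eh_i^2>0$, let $B_i$ be the event that either $m_i>K\lambda$, or $m_i\le K\lambda$ and $|U_i|>t_i$. Otherwise let $B_i$ be empty. If $0<m_i\le K\lambda$, then
$$P[|U_i|>t_i\,|\,X_1,\dots,X_{i-1}]\le\mathrm e^{-t_i^2/8}+\frac{4m_i}{t_i^2}\le\frac{5m_i}{K\lambda}.$$
If $m_i>K\lambda$, the last bound exceeds one. Since $\mathrm E\sum m_i=2q$, we obtain $\lambda\sum P[B_i]\le10q/K$ and $P[\sum m_i>Kq]\le2/K$.

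The variable in (8) is at most
$$\sum_ia_iv_i^h+\lambda\sum_i\mathbf 1_{B_i}+4q\,\mathbf 1\Big\{\sum_im_i>Kq\Big\}.$$
Each $a_i$ is a function of $(U,U')$ and of independent auxiliary variables, so $\mathrm E[a_iv_i^h]=\mathrm E[a_ih_i^2]$. Hence $\mathrm E\sum a_ih_i^2\ge q/4-18q/K$.

The events $\{Z_i<1/K\}$ and $\{|\xi_i|>\sqrt K\}$ are each independent of $h$ and have probability at most $1/K$. Thus $\mathrm E\|h_S\|^2\ge q/4-20q/K=q/8$. By Cauchy–Schwarz,
$$\mathrm E\|g\|^2=\mathrm E\sum_ih_i^2\,P[i\in S\,|\,h]^2\ge(q/8)^2/q=q/64 .$$
The bound on $\Psi_g$ follows from Lemma 1 and from (a) with $\Lambda'=\Lambda$.

*Proof of (c).* If $i\in S$ and $\mathrm Eh_i^2\ge\lambda$, then $|h_i|\le t_i+\sqrt K$ and $t_i^2\le K+8\ln K$. □

### 5.3. Concentration of the posterior

Assume that $\Gamma=\Gamma_L(\mathcal F)$ is finite. For a large absolute constant $C_*\ge1$, set
$$x_0=C_*(\Gamma+L)^2/L\ge L,\qquad\tau=2000\sqrt{L/x_0}.$$
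Let $f$ be a prior on $\mathcal F$, carried by $N$ coordinates. Observe $Y(t)=tf+B(t)$, where $B$ is a Brownian motion, and let $v_i(t)$ be the posterior mean of $f_i^2$ at time $t$. Put
$$\Pi(v)=\sum_i\Big(\frac{v_i}\tau\wedge1\Big).$$

**Proposition 3.** $\mathrm E\,\Pi(v(1))\le14x_0$.

Averaging along this process to find times at which the posterior is stable is an idea from stochastic localization; see Eldan (2020) and El Alaoui and Montanari (2022). To avoid logarithmic losses, we use a separate time step for each size of $v_i$.

*Proof.* Fix $x\ge x_0$, and let $s=\sqrt{L/x}/\tau\le1/2000$. For $j\ge0$, put
$$s_j=2^{2-j/2}s,\qquad\Phi_j(v)=\sum_i\Big(\frac{v_i}{2^j\tau}\wedge1\Big),\qquad\Phi_j'(v)=\Pi(v)\wedge2^jx .$$
These functions are concave and lie between $0$ and $\Pi$. Let $\mathrm E_t$ denote conditional expectation given the observations up to time $t$. Define
$$d_j(t)=\Phi_j(v(t))-\mathrm E_t\Phi_j(v(t+s_j))\ge0,$$
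and define $d_j'(t)$ in the same way from $\Phi_j'$. We claim that
$$\Pi(v(t))\le7x+4\sum_{j\ge0}\big(d_j(t)+d_j'(t)\big). \tag{9}$$

The posterior at time $t$ is again a prior on $\mathcal F$, so it suffices to prove (9) for $t=0$. We write $v=v(0)$.

We shall use the following remark twice. Let $A$ be a set of coordinates, let $2u\le s_j$, and put $h=\sqrt u\,f_A$. The pair $(U,U')$ of Section 5.2 can be generated from the observations up to time $s_j$. By Jensen's inequality, (8) holds as soon as it holds with $v_i^h$ replaced by $u\,v_i(s_j)\mathbf 1\{i\in A\}$.

*Step 1: the coordinates with $v_i\ge\tau$.* Let $A_j=\{i:2^j\tau\le v_i<2^{j+1}\tau\}$ and $n_j=|A_j|$. Let $J$ be the set of those $j$ for which $n_j\ge2^{-j}x$ and $d_j\le n_j/2$, and let $n=\sum_{j\in J}n_j$. We show that $n\le x$.

Suppose that $n>x$. For $j\in J$, put
$$\lambda_j=1\wedge\sqrt{L/n_j},\qquad u_j=\frac{\lambda_j}{2^j\tau}\le2^{-j/2}s,\qquad h^j=\sqrt{u_j}\,f_{A_j}.$$
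On $A_j$ we have $\lambda_j\le\mathrm E(h_i^j)^2<2\lambda_j$. Each coordinate contributes a non-negative amount to $d_j$, so the condition $d_j\le n_j/2$ gives
$$\mathrm E\sum_{i\in A_j}\big(u_jv_i(s_j)\wedge\lambda_j\big)\ge\lambda_jn_j/2\ge\mathrm E\|h^j\|^2/4 .$$
The sum never exceeds $\mathrm E\|h^j\|^2$. Hence $h^j$ is $\lambda_j$-diffuse.

Lemma 2 provides priors $g^j$, which we take conditionally independent given $f$, such that
$$|g_i^j|\le|h_i^j|\wedge C,\qquad\mathrm E\|g^j\|^2\ge\lambda_jn_j/64,\qquad\ln\Psi_{g^j}(c_0)\le CL .$$
Take an independent copy $(g'^{\,j})$ of the whole family. Put $V_j=\sum_i(g_i^jg_i'^{\,j})^2$ and $b_j=L/(\lambda_j^2n_j)$. Then
$$\mathrm E\exp(c\,b_jV_j)\le\mathrm e^{CL}. \tag{10}$$
Indeed, if $n_j\ge L$, then $b_j=1$, and $cV_j\le\sum_i\ln\cosh(c_0g_i^jg_i'^{\,j})$ because the coordinates are bounded. If $n_j<L$, then $b_jV_j\le CL$ surely.

Let $\lambda=\sqrt{L/n}$, which is at most every $\lambda_j$, and let
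$$g=\sum_{j\in J}(\lambda/\lambda_j)^{1/2}g^j.$$
The sets $A_j$ are disjoint and $|g_i|\le|f_i|$, so $g$ is a prior on $\mathcal F$. Since $(\lambda/\lambda_j)^2=b_jn_j/n$, convexity gives
$$\Psi_g(y)\le\mathrm E\exp\Big(\frac{y^2}2\sum_{j\in J}\frac{n_j}nb_jV_j\Big)\le\sum_{j\in J}\frac{n_j}n\,\mathrm E\exp\Big(\frac{y^2}2b_jV_j\Big).$$
By (10), this is at most $\mathrm e^{CL}$ for a small absolute $y$. Also $\mathrm E\|g\|^2\ge\lambda n/64=\sqrt{Ln}/64$. Proposition 1(a) yields $\sqrt{Ln}\le C\Gamma$, which contradicts $n>x_0$ if $C_*$ is large enough.

Thus $n\le x$. The groups with $n_j<2^{-j}x$ contain at most $2x$ coordinates in all, and each remaining group has $n_j<2d_j$. Therefore
$$\Pi_+:=\sum_jn_j\le3x+2\sum_jd_j .$$

*Step 2: the coordinates with $v_i<\tau$.* Let $A$ be the set of these coordinates and $\Pi_-=\sum_{i\in A}v_i/\tau$, so that $\Pi(v)=\Pi_++\Pi_-$. If $\Pi_-\le x\vee\Pi_+$, then (9) follows from Step 1.

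Otherwise choose $j$ with $2^{j-1}x<\Pi(v)\le2^jx$. Then $2^jx<4\Pi_-$. Put
$$\lambda=\sqrt{L/\Pi_-}\le1,\qquad u=\lambda/\tau\le s_j/2\le1,\qquad h=\sqrt u\,f_A .$$
Here $q=\mathrm E\|h\|^2=\sqrt{L\Pi_-}$ and $\lambda q=L$. If $h$ were $\lambda$-diffuse, Lemma 2(b) and Proposition 1(a) would give $\sqrt{L\Pi_-}\le C\Gamma$, which contradicts $\Pi_->x_0$.

So $h$ is not $\lambda$-diffuse. The remark above, after division by $\lambda$, shows that
$$\mathrm E\Big[\Big(\sum_{i\in A}\Big(\frac{v_i(s_j)}\tau\wedge1\Big)\Big)\wedge4\Pi_-\Big]<\frac{\Pi_-}4 .$$
Hence $\mathrm E\,\Phi_j'(v(s_j))\le\Pi_++\Pi_-/4$, while $\Phi_j'(v)=\Pi(v)$. We get $d_j'\ge3\Pi_-/4\ge\Pi(v)/4$, and (9) is proved.

*Step 3: integration in time.* The function $p(t)=\mathrm E\,\Pi(v(t))$ is non-increasing. By telescoping,
$$\int_{t_0}^\infty\mathrm E\,d_j(t)\,\mathrm dt\le s_j\,p(t_0),$$
and the same holds for $d_j'$. Moreover $\sum_js_j\le14s$. Averaging (9) over $[t_0,t_0+896s]$ gives
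$$p(t_0+896s)\le7x+p(t_0)/8 .$$
In particular, $p(t_0)\le56x$ implies $p(t_0+896s)\le14x=56(x/4)$.

Since $p(0)\le N$, we may start from $x=4^Mx_0$ with $M$ large, and apply this implication for $x=4^Mx_0,\dots,4x_0,x_0$ in turn. The total time used is at most $1792\sqrt{L/x_0}/\tau<1$. Hence $p(1)\le14x_0$. □

### 5.4. Conclusion of the proof

Consider the loss $\|f-f_m\|^2+\tau|m|$. The observation $Y(1)$ is sufficient at time 1, and it has law $P_f$ given $f$. The Bayes risk is therefore $\mathrm E\sum_i(v_i(1)\wedge\tau)$. By Proposition 3, it is at most $14\tau x_0$ for every prior on $\mathcal F$.

Describe a rule by its inclusion probabilities $\pi=(\pi_i(Y))_{i\in I}$. These form a convex set, which is compact for the product of the weak* topologies of $L^\infty(P_0)$. Since $P_f\ll P_0$ for $f\in\ell_2(I)$, the partial risk
$$\sum_{i\in I_0}\big[f_i^2(1-\mathrm E_f\pi_i)+\tau\,\mathrm E_f\pi_i\big]$$
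is affine and continuous in $\pi$ for every finite $I_0\subset I$.

Let $\mathcal F_0\subset\mathcal F$ be finite. By solidity, restricting a random element of $\mathcal F_0$ to $I_0$ gives a prior on $\mathcal F$. The minimax theorem thus yields a rule whose partial risk is at most $14\tau x_0$ throughout $\mathcal F_0$. By compactness, a single rule does so for all $I_0$ and $\mathcal F_0$. For this rule,
$$\sup_{f\in\mathcal F}\mathrm E_f\big[\|f-f_{\hat m}\|^2+\tau|\hat m|\big]\le14\tau x_0 .$$

With $D=14x_0$, we obtain $\sqrt{LD}+w_D^2\le C\sqrt{Lx_0}\le C(\Gamma+L)$. If $w_0^2\ge L$, then $\Gamma\ge L$ and $\Delta_L\le C\Gamma$. If $w_0^2<L$, then $\Delta_L\le2w_0^2\le2\Gamma$. □

## 6. Proof of Theorem 4

By assumption, one level-$\alpha$ test has power at least $1-\delta$ on
$$\Theta=\bigcup_k\{f\in\mathcal G_k:\|f\|^2\ge2^k\}.$$
With $L=\ln(\mathrm e/\alpha)$, Proposition 1(c) gives $\Gamma_L(\mathcal G_k)\le18\cdot2^k$.

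Let $A\ge19200$ be an absolute constant, to be fixed below. Let $L_k$ be the smallest integer $l\ge2$ such that $\Gamma_l(\mathcal G_k)>A2^k$ or $l\ge2\ln(k+2)$. Then $L_k\le2^{k+1}$ and, by minimality and Proposition 1(a),
$$\Gamma_{L_k}(\mathcal G_k)\le2A2^k.$$
Let $\mathcal K=\{k:\Gamma_{L_k}(\mathcal G_k)>A2^k\}$. We shall prove that, for an absolute constant $C_0\ge1$,
$$\sum_{k\in\mathcal K}\mathrm e^{-2C_0L_k}\le1. \tag{11}$$

This suffices. Outside $\mathcal K$ we have $\mathrm e^{-L_k}\le(k+2)^{-2}$, so the numbers $\alpha_k=\frac\alpha2\mathrm e^{-2C_0L_k}$ sum to at most $\alpha$. Since $\ln(\mathrm e/\alpha_k)\le C(L\vee L_k)$, Proposition 1(a) and Theorem 2 give Condition K($C$).

### 6.1. A diffuse prior at each scale

Let $k\in\mathcal K$, and put $q=q_k=A2^k/6$ and $\lambda=\lambda_k=1600L_k/q_k\le1$. By Proposition 1(b), followed by a division by $\sqrt3$, there is a prior $h=h^k$ on $\mathcal G_k$ with
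$$\|h\|^2\equiv q,\qquad\ln\Psi_h(3)\le L_k .$$
We give its coordinates independent random signs. We claim that $h$ is $\lambda$-diffuse.

Suppose not. Since $\sum_iv_i^h\equiv q$, the set $\hat m=\{i:v_i^h>\lambda\}$ has at most $q/\lambda$ elements, and $\mathrm E\|h-h_{\hat m}\|^2<q/4$. Thus $\|h_{\hat m}\|^2\ge q/2$ with probability at least $1/2$.

Take a third observation $U''$, and let $T=\sum_{i\in\hat m}(U_i''^{\,2}-1)$. Given $h$ and $\hat m$, it has mean $\|h_{\hat m}\|^2$ and variance at most $6q/\lambda$. By Chebyshev's inequality, the event $\{T>q/4\}$ has probability at least $1/4$ under the mixture. By (3) with $x=\lambda q/400=4L_k$, it has probability at most $\mathrm e^{-4L_k}$ under the null hypothesis.

The likelihood ratio of $(U,U',U'')$ has second moment $\Psi_h(3)$. Cauchy–Schwarz then gives $1/16\le\mathrm e^{-3L_k}$, which is false. The claim is proved.

### 6.2. Mixing the scales

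Let $\Lambda_k$ be the density that Lemma 2 associates with $h^k$. By Lemma 2(a), different scales are nearly orthogonal:
$$\ln\mathrm E_0[\Lambda_k\Lambda_{k'}]\le C_0(L_k\vee L_{k'})\,2^{-|k-k'|/2},$$
where $C_0\ge1$ does not depend on $A$.

Suppose that (11) fails. Choose a finite set $\mathcal K_0\subset\mathcal K$ with $z=\sum_{k\in\mathcal K_0}\mathrm e^{-2C_0L_k}\ge1$, and regard the corresponding priors as vectors of the same space $\mathbb R^N$. Draw $\kappa\in\mathcal K_0$ with probabilities $\mathrm e^{-2C_0L_k}/z$, and then draw $(h,X,Z,S)$ from the construction of Lemma 2 for $h^\kappa$.

Let $\Lambda$ be the density of $X$. Using $\mathrm e^{\theta y}-1\le\theta\mathrm e^y$ for $\theta\in[0,1]$, we find
$$\mathrm E_0\Lambda^2-1\le\frac1{z^2}\sum_{k,k'\in\mathcal K_0}2^{-|k-k'|/2}\,\mathrm e^{-C_0L_k}\mathrm e^{-C_0L_{k'}}\le\frac6z\le6 .$$

The norm of $h$ determines $\kappa$, so Lemma 1 applies to the mixture. It gives a prior $g$ with $g\in\mathcal G_\kappa$ and $\Psi_g(c_0)\le7$. Moreover $\|g\|^2\le q_\kappa$ and, by Lemma 2(b), $\mathrm E[\|g\|^2/q_\kappa]\ge1/64$. The event $\{\|g\|^2\ge q_\kappa/128\}$ therefore has probability at least $1/128$.

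Condition $g$ on this event, and multiply it by $\sqrt{c_0/100}$. By Proposition 1(a), the resulting prior $\tilde g$ satisfies
$$\ln\Psi_{\tilde g}(1)\le\frac{\ln(7\cdot128^2)}{100}<\frac18 .$$
For $A=76800/c_0$, all its values lie in $\Theta$, which is invariant under sign changes. This contradicts Proposition 1(c), and (11) follows. □
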